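# Sharp bounds on state reduction and two-stage separation in finite-horizon coherent quantum LQG control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures how much of the classical separation principle survives in the finite-horizon coherent quantum linear quadratic Gaussian (CQLQG) problem. The controllers are linear, time-varying and physically realizable, with vacuum noise and at least one noise field that is not sent to the plant. Let $n$ and $N$ be the state dimensions of the plant and the controller. We first compare initial states with the same plant covariance and the same least-squares estimation error. Their minimum costs differ by a factor of at most 3 when $N>n$, and this constant is sharp. When $N=n$, the ratio is unbounded. We then consider problems in which an observation stage precedes a control stage, and the first-stage controller must be chosen without knowing the cost. The worst-case loss factor is infinite for $N=n$, equals the golden ratio $(1+\sqrt5)/2$ for $n<N<2n$, and is at most $2-\cos(\pi/2k)$ for $N>kn$. Both infinite losses come from the sign of the determinant of the plant-controller cross-covariance.

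## 1 Introduction

A coherent controller is a quantum system that interacts with a quantum plant without any measurement. In the linear case, its matrices must satisfy quadratic physical realizability (PR) conditions [1]. The CQLQG problem, posed by Nurdin, James and Petersen [2], is to minimize a mean square cost under these conditions.

Classical LQG control rests on separation [3]. The Kalman filter has the dimension of the plant, is designed without reference to the cost, and retains everything that any later control task needs. Measurement-based quantum control has a corresponding principle [4, 5]. In coherent control, the noise needed to realize a controller couples estimation to actuation [6]. Vladimirov and Petersen obtained a weaker quasi-separation property [7] and later studied controllers with an imposed observer structure [8]. To our knowledge, no sharp bound on the loss caused by separation has been available.

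Our starting point is the dynamic programming treatment of the finite-horizon problem by Vladimirov and Petersen [9]. There the controller has the dimension $n$ of the plant, and the minimum cost is a function of the closed-loop covariance matrix $P$. Symplectic invariance reduces its argument, under smoothness and nonsingularity assumptions, to
$$
P_{11},\qquad P_{12}P_{22}^{-1}P_{21},\qquad P_{12}JP_{21},
$$
where $J$ is the canonical antisymmetric matrix [9, Theorem 1]. The classical problem needs only the first two. The observation gain in [9, Theorem 2] also departs from the classical one, since it depends on the future cost through the observability Gramian. This raises two questions. How much can the minimum cost vary when the two classical invariants are fixed? How much is lost if the controller must observe the plant without knowing the future cost?

We answer the first question for every controller dimension $N\ge n$. We study the second for problems in which observation precedes actuation, so that the classical loss is zero. For $N=n$, neither result of [9] can be brought to its classical form, even up to a constant factor. One additional mode makes both losses bounded, uniformly in the plant, its dimension and the horizon. The best constant is 3 for the first question, and the golden ratio for the second when $n<N<2n$.

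Several ingredients have antecedents. Heinosaari, Holevo and Wolf [10] showed that a Gaussian channel with negative determinant is not infinitesimally divisible. We use their representation of channel noise by a positive Hermitian matrix. Our obstruction is a closed-loop, quantitative relative of theirs. The mirror reflection in Section 7 is that of Simon [11], and the constant 3 reflects the two units of noise added by phase conjugation [12]. Section 5 uses a discrete version of the IMS localization formula [13]. The memory needed to synthesize a prescribed Gaussian unitary is determined in [14], whereas here the memory is filled before its use is known.

Sections 2 and 3 specify the systems and state the two theorems. Sections 4 and 5 prove the upper bounds. Section 6 analyses a test plant, from which Sections 7 and 8 derive the lower bounds. Section 9 gives concluding remarks, and two auxiliary lemmas are proved in the appendices.

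## 2 Quantum plant and coherent controller

Let $\mathbf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, and let $J=I\otimes\mathbf J$ have the order required by the context. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Frobenius inner product and norm, and $|\cdot|_1$ for the trace norm. The Pfaffian satisfies $\operatorname{Pf}(MJM^{\mathrm T})=\det M$ for square $M$.

The plant state $x_t$ and the controller state $\xi_t$ have even dimensions $n$ and $N\ge n$. As in [9], they are governed by
$$
\mathrm dx=Ax\,\mathrm dt+B\,\mathrm dw+E\,\mathrm d\eta,\qquad \mathrm dy=Cx\,\mathrm dt+D\,\mathrm dw, \tag{1}
$$
$$
\mathrm d\xi=a\xi\,\mathrm dt+b\,\mathrm d\omega+e\,\mathrm dy,\qquad \mathrm d\eta=\zeta\,\mathrm dt+d\,\mathrm d\omega,\qquad \zeta=c\xi, \tag{2}
$$
with $y_0=0$ and $\eta_0=0$. The coefficients are real, bounded, piecewise continuous functions of time. The plant satisfies the PR conditions
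$$
AJ+JA^{\mathrm T}+BJB^{\mathrm T}+EJE^{\mathrm T}=0,\qquad CJ+DJB^{\mathrm T}=0. \tag{3}
$$
The PR controllers are parameterized by $b$, $e$ and a symmetric matrix $R$ through
$$
a=\tfrac12\,(eDJD^{\mathrm T}e^{\mathrm T}+bJb^{\mathrm T})J+JR,\qquad c=dJb^{\mathrm T}J. \tag{4}
$$
We assume throughout that $w,\omega,\eta$ have even dimensions and that $d=[I\ \ 0]$ has at least two zero columns. Thus the controller has at least one *spare field*, which does not feed the plant.

The noises are independent vacuum fields with Ito matrix $I+iJ$, independent of the initial state. The state variables have commutator matrix $2iJ$. For vectors $u,v$ whose entries are real linear functionals of the initial variables and the noises, put
$$
\Gamma(u,v):=\mathbf E(uv^{\mathrm T})=\Sigma(u,v)+i\Omega(u,v),
$$
with $\Sigma$ and $\Omega$ real, so that $[u,v^{\mathrm T}]=2i\Omega(u,v)$. We abbreviate $\Gamma(u,u)$ to $\Gamma(u)$, do likewise for $\Sigma$ and $\Omega$, and set $\|u\|^2=\operatorname{Tr}\Sigma(u)$. Since $\Gamma(u)$ and its complex conjugate are positive semidefinite,
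$$
0\preceq\Gamma(u)\preceq2\Sigma(u),\qquad \|u\|^2\ge|\Omega(u)|_1. \tag{5}
$$

A real symmetric covariance matrix $P$ of $(x,\xi)$ is *admissible* if $P+iJ\succeq0$. This implies $P\succ0$. The convention in [9] has $iJ/2$ in place of $iJ$. It gives the same PR conditions, covariance dynamics and minimum cost function, but admits more initial matrices. Our examples are therefore valid in both conventions, while the upper bounds require $P+iJ\succeq0$.

## 3 Minimum cost function and price of separation

The covariance matrix evolves by
$$
\dot P=\mathcal AP+P\mathcal A^{\mathrm T}+\mathcal B\mathcal B^{\mathrm T},\qquad
\mathcal A=\begin{bmatrix}A&Ec\\eC&a\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B&Ed\\eD&b\end{bmatrix}. \tag{6}
$$
For weighting matrices $F_s,G_s$, the minimum cost function is
$$
V_t(P)=\inf\int_t^T\|F_sx_s+G_s\zeta_s\|^2\,\mathrm ds,
$$
where $P_t=P$ and the infimum is over PR controllers of dimension $N$.

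We call two admissible matrices *classically equivalent* if they have the same $P_{11}$ and the same $P_{12}P_{22}^{-1}P_{21}$. They then have the same least-squares error covariance
$$
Y=P_{11}-P_{12}P_{22}^{-1}P_{21}. \tag{7}
$$

**Theorem 1.**

(a) *If $N>n$, then $V_t(P)\le3V_t(P')$ for every plant, all weights and all classically equivalent $P,P'$. For each such pair $(n,N)$, the constant 3 cannot be lowered, even for time-invariant data.*

(b) *If $N=n$, there are a time-invariant plant and constant weights with $G^{\mathrm T}G=I$ such that, for every $T\ge4$, some classically equivalent $P^+,P^-$ satisfy*
$$
V_0(P^+)\le3nT,\qquad V_0(P^-)\ge T^2/16.
$$

To formulate the second result, define a *two-stage plant* as a plant (1), (3) on $[0,T]$ together with a time $t_0\in(0,T)$ and an admissible block diagonal matrix $P_0$, such that $E_t=0$ for $t<t_0$. For these plants we consider only weights that vanish before $t_0$. A controller on $[0,t_0]$ will be called a *filter*. If $\mathcal R$ is the set of matrices $P_{t_0}$ produced by filters, then
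$$
V_0(P_0)=\inf_{P'\in\mathcal R}V_{t_0}(P').
$$

The *price of separation* $\rho(n,N)$ is the infimum of the numbers $\kappa$ with the following property: for every two-stage plant of dimension $n$, there is one $P\in\mathcal R$ such that
$$
V_{t_0}(P)\le\kappa V_0(P_0)\quad\text{for all weights }F,G.
$$
Both sides refer to controllers of dimension $N$. On the left the filter is fixed before the weights are known, and on the right it may depend on them.

**Theorem 2.** *Let $\varphi=(1+\sqrt5)/2$.*

(a) *$\rho(n,n)=\infty$.*

(b) *$\rho(n,N)\le\varphi$ for all $N>n$, with equality if $n<N<2n$.*

(c) *$\rho(n,N)\le2-\cos(\pi/2k)$ if $k$ is a positive integer and $N>kn$.*

*The filters that give the upper bounds depend only on the first-stage data.*

The range of equality in (b) is nonempty for $n\ge4$. It cannot extend beyond $N=2n$, because (c) gives $\rho(n,N)<1.3$ for $N>2n$.

## 4 Comparison of covariance matrices

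For a two-stage plant, the output on $[0,t_0]$ does not depend on the filter. Let $\mathcal Y$ be the real span of the entries of $y_t$, $t\le t_0$, closed in the inner product $\Sigma$. The following lemma, proved in Appendix A, describes what a controller can do when one direction of its state space is free.

**Lemma 1.** *Let $N\ge4$.*

(a) *If $\chi$ is a vector of fewer than $N$ elements of $\mathcal Y$, then $\|M\xi_{t_0}-\chi\|$ can be made arbitrarily small by the choice of a filter and a real matrix $M$.*

(b) *Let $K\in\mathbb R^{N\times N}$ be singular, and let a Hermitian matrix $\Xi\succeq0$ satisfy $KJK^{\mathrm T}+\operatorname{Im}\Xi=J$. On any time interval of positive length, controllers with $c=0$ and $e=0$ implement maps $\xi\mapsto K'\xi+v$ with $(K',\Gamma(v))$ arbitrarily close to $(K,\Xi)$. Here $v$ is generated by the spare field on that interval.*

Part (b) reduces the comparison of minimum costs to a static matrix inequality.

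**Lemma 2.** *Let $N\ge4$ and $\kappa\ge1$. Let $P,P'$ be admissible covariance matrices of $(x,\xi)$ and $(x',\xi')$ with $P_{11}=P'_{11}$. Suppose that for each $L\in\mathbb R^{N\times n}$ there is a singular $K\in\mathbb R^{N\times N}$ with*
$$
\Gamma(Lx-K\xi)\preceq\kappa\Sigma(z)+i\Omega(z),\qquad z:=Lx'-\xi'. \tag{8}
$$
*Then $V_t(P)\le\kappa V_t(P')$ for all plants and weights on $[t,T]$.*

*Proof.* We may assume $t<T$. Fix a controller on $[t,T]$. By (6), its cost from time $s$ is an affine function $\langle Q_s,P_s\rangle+r_s$, where $Q_s\succeq0$ and $r_s\ge0$ are continuous in $s$. For $\delta>0$, put $Q=Q_t+\delta I$ and $L=-Q_{22}^{-1}Q_{21}$. Completing the square gives
$$
\langle Q,P'\rangle=\langle Q_{11}-Q_{12}Q_{22}^{-1}Q_{21},P_{11}\rangle+\langle Q_{22},\Sigma(z)\rangle, \tag{9}
$$
and both terms are nonnegative.

Let $\Xi\succeq0$ be the right side of (8) minus the left side. Plant and controller variables commute, so
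$$
\operatorname{Im}\Xi=(LJL^{\mathrm T}+J)-(LJL^{\mathrm T}+KJK^{\mathrm T})=J-KJK^{\mathrm T}.
$$
Take an independent noise $v$ with $\Gamma(v)=\Xi$, and let $\widetilde P$ be the covariance matrix of $(x,K\xi+v)$. Then $\Sigma(Lx-K\xi-v)=\kappa\Sigma(z)$. Identity (9), applied also to $\widetilde P$, yields $\langle Q,\widetilde P\rangle\le\kappa\langle Q,P'\rangle$.

By Lemma 1(b), $P$ can be steered arbitrarily close to $\widetilde P$ in an arbitrarily short time. Since $\zeta=0$ meanwhile, the cost of doing so tends to zero. Continuing with the fixed controller gives
$$
V_t(P)\le\langle Q_t,\widetilde P\rangle+r_t\le\kappa\big(\langle Q_t+\delta I,P'\rangle+r_t\big).
$$
Let $\delta\to0$ and take the infimum over the fixed controller. ∎

*Proof of the inequality in Theorem 1(a).* The matrix $K=LP_{12}P_{22}^{-1}$ has rank at most $n<N$. By (5) and the least-squares property of the common matrix $Y$,
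$$
\Gamma(Lx-K\xi)\preceq2LYL^{\mathrm T}\preceq2\Sigma(z)\preceq3\Sigma(z)+i\Omega(z).
$$
Lemma 2 applies with $\kappa=3$. ∎

## 5 Cost-independent filters

Fix a two-stage plant, write $x=x_{t_0}$, and let $\mathcal X$ be the real span of its entries. By (3), the matrix $\Omega(x_t,y_t)$ satisfies a homogeneous linear equation on the first stage, with zero initial value. It therefore vanishes, and $x$ commutes with $\mathcal Y$. Since $\Omega(x)=J$ is nonsingular, $\mathcal X\cap\mathcal Y=\{0\}$.

Let $\mathcal H=\mathcal X+\mathcal Y$, and let $\Pi_0$ be the bounded projection onto $\mathcal X$ along $\mathcal Y$. Operators on $\mathcal H$ act on vectors entrywise.

**Lemma 3.** *Let $N\ge4$ and $\kappa\ge1$. Let $\Pi$ be a bounded operator on $\mathcal H$ such that the range $\mathcal S$ of $\Pi_0-\Pi$ lies in $\mathcal Y$ and has dimension less than $N$. Suppose that*
$$
\Gamma(\Pi z)\preceq\kappa\Sigma(z)+i\Omega(z) \tag{10}
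$$
*for all vectors $z$ with entries in $\mathcal H$. Then for each $\varepsilon>0$ there is $P\in\mathcal R$ such that $V_{t_0}(P)\le(\kappa+\varepsilon)V_0(P_0)$ for all second-stage data.*

*Proof.* Apply Lemma 1(a) to a basis of $\mathcal S$. This gives a filter with final state $\xi$ and a linear map $\iota$ from $\mathcal S$ into the span of the entries of $\xi$, arbitrarily close to the identity on $\mathcal S$. Put $\widetilde\Pi=\Pi_0-\iota(\Pi_0-\Pi)$, and let $\delta$ be the operator norm of $\widetilde\Pi-\Pi$.

By (5), $\Gamma((\widetilde\Pi-\Pi)z)\preceq2\delta^2\Sigma(z)$. For each complex vector $g$, the function $u\mapsto(g^*\Gamma(u)g)^{1/2}$ is a seminorm. Hence $\Gamma(\widetilde\Pi z)\preceq\Gamma(\Pi z)+O(\delta)\Sigma(z)$, uniformly in $z$. Choose the filter so that $\widetilde\Pi$ satisfies (10) with $\kappa+\varepsilon$.

The final state of any other filter is $\xi'=\chi+v$. Here $\chi$ has entries in $\mathcal Y$, and $v$ is generated by $\xi_0$ and $\omega$, so it is independent of $\mathcal H$. For any $L$,
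$$
\widetilde\Pi(Lx-\chi)=Lx-K\xi,\qquad \operatorname{rank}K\le\dim\mathcal S<N.
$$
Replacing $Lx-\chi$ by $Lx-\xi'$ on the right of (10) adds a positive semidefinite matrix. Thus (8) holds with $\kappa+\varepsilon$ for every $P'\in\mathcal R$, and Lemma 2 applies. ∎

The golden ratio comes from the next statement, which is proved in Appendix B. In it, $\Gamma(z)=\Sigma(z)+i\Omega(z)$ denotes the Gram matrix of a finite family of vectors.

**Lemma 4.** *For every real subspace $\mathcal V$ of a finite-dimensional complex Hilbert space, there is a real-linear projection $\Pi$ with kernel $\mathcal V$ that satisfies (10) with $\kappa=\varphi$ for all finite families $z$.*

*Proof of the inequality in Theorem 2(b).* Take increasing finite-dimensional subspaces $\mathcal Y_j$ with dense union in $\mathcal Y$. Since $\Gamma$ is positive semidefinite, $\mathcal X+\mathcal Y_j$ embeds real-linearly in a finite-dimensional complex Hilbert space whose inner product restricts to $\Gamma$. Apply Lemma 4 with $\mathcal V=\mathcal Y_j$, and let $\epsilon_j$ be the image of $x$. Then $x-\epsilon_j$ has entries in $\mathcal Y_j$, and
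$$
\Gamma(L\epsilon_j)\preceq\varphi\Sigma(z)+i\Omega(z)
$$
whenever $z-Lx$ has entries in $\mathcal Y_j$.

Taking $z=x$ shows that the $\epsilon_j$ are bounded. Let $\epsilon$ be a weak subsequential limit, so that $x-\epsilon$ has entries in $\mathcal Y$. Each function $\epsilon\mapsto g^*\Gamma(L\epsilon)g$ is continuous and convex, hence weakly lower semicontinuous. The inequality therefore passes to $\epsilon$. By density it holds whenever $z-Lx$ has entries in $\mathcal Y$.

Define $\Pi x=\epsilon$ and $\Pi\mathcal Y=0$. The range of $\Pi_0-\Pi$ is spanned by the $n$ entries of $x-\epsilon$, so Lemma 3 applies. ∎

The estimate $x-\epsilon$ need not be the Kalman estimate. The latter corresponds to the orthogonal projection $\Pi$ onto $\mathcal H\ominus\mathcal Y$, for which (10) holds with the slightly larger constant $5/3$. Indeed, if $\Sigma(u,v)=0$, then
$$
\tfrac53\Sigma(u+v)+i\Omega(u+v)-\Gamma(u)=\tfrac13\Gamma(u+2v)+\tfrac13\overline{\Gamma(u-v)}\succeq0.
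$$

*Proof of Theorem 2(c).* Define $\mathcal J$ on $\mathcal H$ by $\Omega(u,v)=\Sigma(u,\mathcal Jv)$. Put $\mathcal H_0=\mathcal H\ominus\mathcal Y$, which has dimension $n$, and
$$
\mathcal L_j=\sum_{l=0}^j\mathcal J^l\mathcal H_0,\qquad
\mathcal H_j=\mathcal L_j\ominus\mathcal L_{j-1}\quad(0<j<k),\qquad
\mathcal H_k=\mathcal L_{k-1}^\perp.
$$
The orthogonal components $z_j\in\mathcal H_j$ of a vector $z$ satisfy $\Gamma(z_j,z_l)=0$ for $|j-l|\ge2$.

Let $\theta=\pi/2k$, and let $\Pi,\Pi',\Pi''$ multiply $\mathcal H_j$ by $\cos j\theta$, $\sin j\theta$ and $(-1)^j$, respectively. Expanding in components gives
$$
\Gamma(\Pi z)+\Gamma(\Pi'z)=\Gamma(z)+\tfrac12(1-\cos\theta)\big(\Gamma(\Pi''z)-\Gamma(z)\big).
$$
Since $\Gamma(\Pi''z)\preceq2\Sigma(\Pi''z)=2\Sigma(z)$, inequality (10) holds with $\kappa=2-\cos\theta$. The operator $\Pi_0-\Pi$ maps into $\mathcal Y$ and vanishes on $\mathcal H_k$. Its rank is at most $\dim\mathcal L_{k-1}\le kn$, so Lemma 3 applies. ∎

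## 6 A test plant

Let $w$ and $\eta$ have dimension $2n$. Superscripts $q$ and $p$ select the odd and even entries among the first $2n$ entries of a vector. They also label the corresponding columns of $b$ and rows of $c$. Consider the time-invariant plant and cost
$$
\mathrm dx=\mathrm d\eta^q,\qquad \mathrm dy=\mathrm dw,\qquad
\mathcal E=\int_0^\tau\big(\|Lx-\Lambda L\zeta^p\|^2+\|\zeta^q\|^2\big)\,\mathrm dt. \tag{11}
$$
Here $L$ has orthonormal rows, and $\Lambda$ is nonsingular and antisymmetric. Conditions (3) hold because $A,B,C$ and $EJE^{\mathrm T}$ vanish. By (4),
$$
c^q=(b^p)^{\mathrm T}J,\qquad c^p=-(b^q)^{\mathrm T}J. \tag{12}
$$
The next lemma shows that this problem asks for an estimate of $Lx$ whose commutators are prescribed by $\Lambda$.

**Lemma 5.** *For problem (11), let $P$ be the covariance matrix of $(x_0,\xi_0)$.*

(a) *If $MJM^{\mathrm T}=\Lambda$, there is a controller for which $\zeta^q=0$, $\Lambda L\zeta^p=M\xi$ and $Lx-M\xi$ is constant. Hence $V_0(P)\le\tau\|Lx_0-M\xi_0\|^2$.*

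(b) *For every $N$, one has $\sqrt{V_0(P)/\tau}\ge\sqrt{W(P)}-|\Lambda|/\sqrt\tau$, where*
$$
W(P)=\inf_M\big\{\|Lx_0-M\xi_0\|^2+|\Lambda-MJM^{\mathrm T}|_1\big\}. \tag{13}
$$

*Proof.* (a) Take $b^q=JM^{\mathrm T}\Lambda^{-1}L$, and let the other gains and $R$ vanish. Then $a=0$, $c^q=0$ and $c^p=L^{\mathrm T}\Lambda^{-1}M$. Also $\mathrm d(M\xi)=L\,\mathrm d\omega^q=\mathrm d(Lx)$.

(b) For any controller, (4) gives $Jc^{\mathrm T}+bJd^{\mathrm T}=0$. Since $y=w$, it follows that $\Omega(\xi_t,\eta_s)=0$ and $\Omega(\eta_s,\eta_t)=sJ$ for $s\le t$. Consequently,
$$
\chi:=\frac1\tau\Big(\Lambda L\eta^p_\tau-L\int_0^\tau\eta^q_t\,\mathrm dt\Big)
\quad\text{satisfies}\quad \Omega(\chi)=\tfrac12(\Lambda-\Lambda^{\mathrm T})=\Lambda.
$$
Moreover, $\chi=M\xi_0+v$ for some $M$, with $v$ generated by the noises. Then $\Omega(v)=\Lambda-MJM^{\mathrm T}$, and (5) gives $\|Lx_0-\chi\|^2\ge W(P)$. Finally,
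$$
\frac1\tau\int_0^\tau(Lx-\Lambda L\zeta^p)\,\mathrm dt=Lx_0-\chi+\frac1\tau\Lambda L\omega^p_\tau.
$$
The left side has norm at most $\sqrt{\mathcal E/\tau}$, and the last term has norm $|\Lambda|/\sqrt\tau$. ∎

When $N=n$, there is a further obstruction. The controller cannot reverse the sign of $\det P_{12}$ without losing its correlation with some plant variable.

**Lemma 6.** *Let $N=n$, $L=I$ and $\tau\ge4$. In (11), let $\Lambda=\Lambda_t$ be piecewise constant, orthogonal and antisymmetric. Suppose that the initial matrix $P$ satisfies $P_{11}\succeq4\tau^3I$, and that*
$$
\det P_{12}\cdot\operatorname{Pf}\Lambda_t\le0
$$
*for $t$ in a subset of $[0,\tau/2]$ of measure at least $\tau/4$. Then $V_0(P)\ge\tau^2/16$.*

*Proof.* It suffices to consider a controller with $\mathcal E\le\tau^2$. Since $x_t=x_0+\omega^q_t+\int_0^t\zeta^q\,\mathrm ds$, every unit vector $f$ satisfies
$$
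\|f^{\mathrm T}x_t\|\ge2\tau^{3/2}-\sqrt{\tau\mathcal E}\ge\tau^{3/2}. \tag{14}
$$

Along the trajectory, put $M=P_{12}P_{22}^{-1}$ and $S=[I\ \ {-M}]$. Then $SP=[Y\ \ 0]$ and $Y=SPS^{\mathrm T}$. The first block columns of $\dot S$ and $\mathcal A$ vanish, so (6) gives
$$
\dot Y=S\mathcal B\mathcal B^{\mathrm T}S^{\mathrm T}\succeq(I-Mb^q)(I-Mb^q)^{\mathrm T}. \tag{15}
$$
Thus $Y$ is nondecreasing. The running cost is at least
$$
\operatorname{Tr}Y+\|(M-\Lambda c^p)\xi\|^2, \tag{16}
$$
and therefore
$$
\mathcal E\ge\tfrac\tau2\operatorname{Tr}Y_{\tau/2}. \tag{17}
$$
For $t\le\tau/2$, (14) and (17) imply
$$
\Sigma(M\xi)=P_{11}-Y\succeq(\tau^3-2\tau)I\succeq\tfrac12\tau^3I.
$$
Hence $M$ is nonsingular on this interval, and $\det M$ keeps the initial sign of $\det P_{12}$.

Put $K=\Lambda c^pM^{-1}$. By (16), the running cost is at least $\tau^3|I-K|^2/2$. The set of $t\le\tau/2$ with $|I-K|>1$ thus has measure at most $2/\tau\le\tau/8$. So on a subset of $[0,\tau/2]$ of measure at least $\tau/8$, we have $|I-K|\le1$ and the Pfaffians of $\Lambda$ and $MJM^{\mathrm T}$ have opposite signs.

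At such a time, the segment joining these two matrices contains a singular one. Hence $f^{\mathrm T}MJM^{\mathrm T}=-\sigma f^{\mathrm T}\Lambda$ for some unit vector $f$ and some $\sigma>0$. Put $g=\Lambda^{\mathrm T}f$, also a unit vector. By (12), $Mb^q=MJM^{\mathrm T}K^{\mathrm T}\Lambda^{-1}$, and so
$$
|I-Mb^q|=|\Lambda-MJM^{\mathrm T}K^{\mathrm T}|\ge g^{\mathrm T}(I+\sigma K^{\mathrm T})g\ge1.
$$
Now (15) gives $\operatorname{Tr}Y_{\tau/2}\ge\tau/8$, and (17) completes the proof. ∎

## 7 Mirror-image initial states

Let $S_+=I_n$, $S_-=\operatorname{diag}(-1,1,\dots,1)$ and $\Lambda_\pm=S_\pm JS_\pm$, so that $\operatorname{Pf}\Lambda_\pm=\pm1$. For $h\ge1$ and $\lambda\ge h^2+h$, define
$$
P^\pm=\begin{bmatrix}(\lambda+h+2)I&\lambda h^{-1/2}S_\pm\\ \lambda h^{-1/2}S_\pm&\lambda h^{-1}I\end{bmatrix}\oplus I_{N-n}.
$$
In terms of $\widehat x=\sqrt h\,[S_\pm\ \ 0]\xi$ and $\epsilon=x-\widehat x$, the matrix $P^\pm+iJ$ has blocks
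$$
\Gamma(\epsilon)=(h+2)I+i(J+h\Lambda_\pm)\succeq I,\qquad
\Gamma(\widehat x)=\lambda I+ih\Lambda_\pm\succeq h^2I,\qquad
\Gamma(\epsilon,\widehat x)=-ih\Lambda_\pm.
$$
The off-diagonal block has operator norm $h$, so $P^\pm$ are admissible. They are classically equivalent, with $Y=(h+2)I$.

*Proof of Theorem 1(b).* Use (11) with $L=I$, $\Lambda=J$ and $\tau=T$, and take $h=1$, $\lambda=4T^3$. Lemma 5(a), with $M=I$, gives $V_0(P^+)\le3nT$. Lemma 6 gives $V_0(P^-)\ge T^2/16$. ∎

*Proof of sharpness in Theorem 1(a).* Use $L=[I_2\ \ 0]$ and $\Lambda=h\mathbf J$. Lemma 5(a) gives $V_0(P^+)\le2(h+2)\tau$.

For $P^-$, the controller modes after the first are independent of $Lx$ and $L\widehat x$. By (5) and the triangle inequality, removing their contribution to $M\xi$ does not increase the objective in (13). We may therefore take $M\xi=XL\widehat x$ with $X\in\mathbb R^{2\times2}$. Since $\Omega(XL\widehat x)=-h(\det X)\mathbf J$,
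$$
W(P^-)=2(h+2)+\min_X\big\{\lambda|I-X|^2+2h|1+\det X|\big\}.
$$
This tends to $6h+4$ as $\lambda\to\infty$. Letting $\tau\to\infty$ in Lemma 5(b), and then $\lambda\to\infty$, shows that any valid constant is at least $(3h+2)/(h+2)$. Now let $h\to\infty$. ∎

## 8 Lower bounds for the price of separation

Take $t_0=1$ and $P_0=\operatorname{diag}(\lambda I_n,I_N)$ with $\lambda\ge100$. On $[0,1]$ let
$$
\mathrm dx=J\,\mathrm dw^p,\qquad \mathrm dy^q=x\,\mathrm dt+\mathrm dw^q,\qquad \mathrm dy^p=\mathrm dw^p. \tag{18}
$$
Direct substitution verifies (3). On $[1,1+\tau]$ use (11), shifted in time. Once $\lambda$ and $\tau$ are chosen, this plant is fixed, and $L,\Lambda$ enter only the weights.

*Proof of Theorem 2(a).* Let $N=n$, $\tau\ge4$ and $\lambda=4\tau^3$. The filters $\mathrm d\xi=S_\pm\mathrm dy^q$ are PR, and they give
$$
x_1-S_\pm\xi_1=J\int_0^1t\,\mathrm dw^p_t-w^q_1-S_\pm\xi_0,\qquad \|x_1-S_\pm\xi_1\|^2\le3n. \tag{19}
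$$
By Lemma 5(a), $V_0(P_0)\le3n\tau$ for each of the two costs with $L=I$ and $\Lambda=\Lambda_\pm$. Any single filter produces a matrix $P$ with $\det P_{12}\cdot\operatorname{Pf}\Lambda\le0$ for at least one of them. For that cost, Lemma 6 gives $V_1(P)\ge\tau^2/16$. Hence $\rho(n,n)\ge\tau/(48n)$ for all $\tau\ge4$. ∎

The same plant shows that the restriction $N=n$ can be costly even when the weights are known in advance.

**Corollary.** *For every $n$ and $\tau\ge4$ there is a problem on $[0,1+\tau]$, with uncorrelated initial plant and controller states, whose minimum cost is at least $\tau^2/16$ for $N=n$ and at most $(3n+4)\tau$ for $N=n+2$.*

*Proof.* Take $\lambda=4\tau^3$ and $L=I$. Use $\Lambda_+$ in the first quarter of the second stage and $\Lambda_-$ afterwards. For $N=n$, Lemma 6 applies after every filter.

For $N=n+2$, use (19) with $S_+$ on the first $n$ controller variables, followed by the controller of Lemma 5(a). At the switching time apply Lemma 1(b) with
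$$
K=S_-\oplus0_2,\qquad \Xi=2(I_2+i\mathbf J)\oplus0_{n-2}\oplus(I_2+i\mathbf J),
$$
and then continue with $M=[S_-\ \ 0]$ in Lemma 5(a). Up to an arbitrarily small error, the squared estimation error increases by 4. ∎

*Proof of equality in Theorem 2(b).* Let $n<N\le2n-2$, and put $q=w^q_1$, $p=w^p_1$. We use the weights given by
$$
L\in\mathbb R^{2\times n},\quad LL^{\mathrm T}=I_2,\qquad \Lambda=\theta\mathbf J-LJL^{\mathrm T},\qquad \theta=\pm2/\varphi. \tag{20}
$$
Since $LJL^{\mathrm T}=\ell\mathbf J$ with $|\ell|\le1<|\theta|$, the matrix $\Lambda$ is nonsingular and $|\Lambda|\le4$.

*Step 1: a filter adapted to the weights.* The vector $z_*=-Lq+\frac\theta2\mathbf JLp$ satisfies
$$
\Omega(z_*)=\theta\mathbf J,\qquad \|z_*\|^2=2+2/\varphi^2=2\sqrt5/\varphi.
$$
By (18),
$$
x_1=x_0+Jp,\qquad p=y^p_1,\qquad x_0+q=y^q_1-J\int_0^1y^p_t\,\mathrm dt.
$$
Hence $\chi=Lx_1-z_*$ has entries in $\mathcal Y$. It commutes with $x_1$, so $\Omega(\chi)=\Omega(z_*)-LJL^{\mathrm T}=\Lambda$.

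Approximate $\chi$ by $M\xi_1$ using Lemma 1(a). Then $MJM^{\mathrm T}$ is a multiple of $\mathbf J$ close to $\Lambda$, and multiplying $M$ by a scalar close to 1 makes it equal to $\Lambda$. Lemma 5(a) gives
$$
V_0(P_0)\le2\sqrt5\,\tau/\varphi\quad\text{for all weights (20).} \tag{21}
$$

*Step 2: the structure of an arbitrary filter.* The bridge $w_t-tw_1$ is independent of $x_0,q,p$. Up to terms generated by this bridge, $y^q_t=t(x_0+q)+\frac12t^2Jp$ and $y^p_t=tp$. The final state of any filter is therefore
$$
\xi_1=\Phi(x_0+q)+\Psi p+v,
$$
with $\Phi,\Psi\in\mathbb R^{N\times n}$ and $v$ independent of $x_0,q,p$. Since $N\le2n-2$, there are $U_1,U_2\in\mathbb R^{n\times2}$ with
$$
\Phi U_1+\Psi U_2=0,\qquad U_1^{\mathrm T}U_1+U_2^{\mathrm T}U_2=I_2.
$$

Let $P$ be the covariance matrix produced by this filter. For a matrix $M$ in (13), put $\Delta=L-M\Phi$ and $X=LJ-M\Psi$. Then
$$
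XU_2=L(U_1+JU_2)-\Delta U_1 \tag{22}
$$
and
$$
z:=Lx_1-M\xi_1=\Delta x_0-(L-\Delta)q+Xp-Mv.
$$
The objective in (13) equals $\|z\|^2+|\theta\mathbf J-\Omega(z)|_1$. By (5), deleting the independent term $Mv$ does not increase it. It is thus at least
$$
\lambda|\Delta|^2+|L-\Delta|^2+|X|^2+
\big|\theta\mathbf J-\Delta J\Delta^{\mathrm T}-X(L-\Delta)^{\mathrm T}+(L-\Delta)X^{\mathrm T}\big|_1.
$$
We need only consider matrices $M$ for which the objective is at most $2\sqrt5$. For these, $|X|\le3$ and $|\Delta|\le3/\sqrt\lambda$, so the objective is at least
$$
2+|\theta\mathbf J-XL^{\mathrm T}+LX^{\mathrm T}|_1-O(\lambda^{-1/2}). \tag{23}
$$
Here and below the implied constants are absolute.

*Step 3: choice of the weights.* Suppose first that $|U_2f|\le1/10$ for some unit vector $f$. Choose $L$ with $U_1f$ in its row space, and either sign of $\theta$. Applying (22) to $f$ would give
$$
0.99\le|LU_1f|\le0.3+0.1+3/\sqrt\lambda\le0.7.
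$$
So no such $M$ exists, and $W(P)\ge2\sqrt5$.

Otherwise, choose $L$ with row space equal to the range of $U_2$. Then $U_2=L^{\mathrm T}U_0$, where $U_0^{-1}$ has operator norm at most 10. By (22),
$$
XL^{\mathrm T}=X_*+O(\lambda^{-1/2}),\qquad X_*:=L(U_1+JU_2)U_0^{-1}.
$$
The matrix $X_*$ depends on neither $M$ nor $\theta$. Write $X_*-X_*^{\mathrm T}=\gamma\mathbf J$, and choose the sign of $\theta$ so that $\theta\gamma\le0$. Then (23) is at least
$$
2+4/\varphi-O(\lambda^{-1/2})=2\sqrt5-O(\lambda^{-1/2}).
$$

In both cases, some weights (20) give $W(P)\ge2\sqrt5-O(\lambda^{-1/2})$. By Lemma 5(b),
$$
V_1(P)\ge\tau\big(2\sqrt5-O(\lambda^{-1/2}+\tau^{-1/2})\big),
$$
uniformly over filters. Comparison with (21), as $\lambda,\tau\to\infty$, gives $\rho(n,N)\ge\varphi$. ∎

The examples for the constants 3 and $\varphi$ can be made to satisfy $G^{\mathrm T}G\succ0$ on the control stage. Adding $\delta\|\zeta\|^2$ to the running cost preserves the lower bounds and changes the cost of each fixed comparison controller by $O(\delta)$.

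## 9 Concluding remarks

For controllers of the plant dimension, the antisymmetric invariant in [9] cannot be discarded at any bounded loss, and the observation stage cannot be made independent of the cost. In the examples, both failures are caused by the sign of $\operatorname{Pf}(P_{12}JP_{21})=\det P_{12}$. With an additional mode and a spare field, the classical invariants determine the minimum cost within a sharp factor of 3. In two-stage problems, one filter then serves all costs within a factor arbitrarily close to $\varphi$, which is optimal for $n<N<2n$.

The exact value of $\rho(n,N)$ for $N\ge2n$ is not determined here. The upper bounds concern infima and may require large gains. They also leave open whether a comparable separation result holds when observation and actuation overlap before the cost is fully known.

## Appendix A. Proof of Lemma 1

### A.1 Noise injection

The columns $b_{\mathrm s}$ of $b$ that belong to spare fields enter (4) and (6) affinely, through the Hermitian intensity $b_{\mathrm s}(I+iJ)b_{\mathrm s}^{\mathrm T}$. For a complex vector $g$, the matrix $l=[\operatorname{Im}g\ \ \operatorname{Re}g]$ satisfies $l(I+i\mathbf J)l^{\mathrm T}=gg^*$. Thus $N$ spare fields can produce any piecewise continuous positive semidefinite intensity.

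One field can imitate $N$ fields by cycling rapidly through their gains, each multiplied by $\sqrt N$. The resulting coefficients are bounded and converge weakly, so the solutions of the linear equations for transition matrices and covariances converge uniformly. This remains true if integrals of $y$ are adjoined to the state. Since Lemma 1 asserts only approximation, we may use any number of spare fields.

Let $k_t$ be a piecewise continuous gain. Let $v_t=\int_0^tl\,\mathrm d\omega_{\mathrm s}$ be generated by the spare fields, with intensity $\Xi_t\succeq0$. Consider
$$
\phi_t=K\xi_0+\int_0^tk\,\mathrm dy+v_t,\qquad
\Omega_t=KJK^{\mathrm T}+\int_0^t(kDJD^{\mathrm T}k^{\mathrm T}+\operatorname{Im}\Xi_s)\,\mathrm ds. \tag{24}
$$
Suppose $\Omega_t$ is nonsingular throughout the interval. The solution of $\dot M=\frac12\dot\Omega\Omega^{-1}M$ with $M_0=K$ satisfies $MJM^{\mathrm T}=\Omega$, because both sides solve the same linear equation. The controller
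$$
a=-M^{-1}\dot M,\qquad e=M^{-1}k,\qquad b=M^{-1}[0\ \ l],\qquad c=0
$$
then satisfies $aJ+Ja^{\mathrm T}+eDJD^{\mathrm T}e^{\mathrm T}+bJb^{\mathrm T}=0$ and $dJb^{\mathrm T}=0$. Hence it is PR, and $M_t\xi_t=\phi_t$.

### A.2 Perturbation of a singular path

Suppose that the last rows of $K$, $k_t$ and $\Xi_t$ vanish. We show that arbitrarily small changes of $K$ and $\Xi_t$ make $\operatorname{Pf}\Omega_t>0$ throughout the interval.

Let $K^\circ$ consist of the first $N-1$ rows of $K$, and let $\Omega^\circ_t$ be the leading block of $\Omega_t$ of order $N-1$. After a small perturbation, $K^\circ$ has full row rank. The map $K^\circ\mapsto K^\circ JK^{\circ\mathrm T}$ is then a submersion onto the antisymmetric matrices. A further small perturbation can therefore shift the curve $\Omega^\circ_t$ by any sufficiently small constant.

The antisymmetric matrices of odd order $N-1$ with rank below $N-2$ form a finite union of manifolds of codimension at least 3. The shifts for which a Lipschitz curve meets this set have measure zero. We may thus assume that $\operatorname{rank}\Omega^\circ_t=N-2$ for all $t$. Then
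$$
\operatorname{Pf}\begin{bmatrix}\Omega^\circ_t&h\\-h^{\mathrm T}&0\end{bmatrix}=g_t^{\mathrm T}h,\qquad g_t\ne0,
$$
where the entries of $g_t$ are the signed principal Pfaffians of $\Omega^\circ_t$ of order $N-2$.

Solve $K^\circ Jr=g_0$, take $\delta r^{\mathrm T}$ as the last row of $K$, and add to $\Xi_t$ the positive semidefinite matrix
$$
\delta|\dot g_t|I+i\delta\begin{bmatrix}0&\dot g_t\\-\dot g_t^{\mathrm T}&0\end{bmatrix}.
$$
The new path has $h=\delta g_t$, so $\operatorname{Pf}\Omega_t=\delta|g_t|^2>0$ for every $\delta>0$.

### A.3 Completion of the proof

For part (a), approximate $\chi$ by an integral of $\mathrm dy$ with a piecewise constant gain. Pad the gain with zero rows to obtain $k_t$ with $N$ rows. Apply A.2 with $K=0$ and $\Xi_t=0$, and realize the resulting process by A.1.

For part (b), take $k=0$ and a real unit vector $u$ with $u^{\mathrm T}K=0$. Since $(\operatorname{Im}\Xi)u=Ju\ne0$, we have $u^{\mathrm T}\Xi u>0$. Put
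$$
\Xi''=\frac{\Xi uu^{\mathrm T}\Xi}{u^{\mathrm T}\Xi u},\qquad \Xi'=\Xi-\Xi''.
$$
Both matrices are positive semidefinite, $\Xi''$ has rank one, and $\Xi'u=0$.

First inject the total noise $\Xi'$ in (24) at a constant rate. After a rotation of $\phi$ that takes $u$ to the last coordinate vector, A.2 applies. It makes the Pfaffian positive along this part of the path, with an arbitrarily small error.

Next inject $\Xi''$ at a constant rate. Its imaginary part has rank at most two, so the Pfaffian is affine in time. It is positive at the start, and also at the end, where $\Omega$ is close to $J$. Hence it is positive throughout. A last small injection takes $\Omega$ to $J$ along a segment.

By A.1, we now have $\phi=M\xi$ with $M$ symplectic. The symplectic group is connected, so $M$ is a product of exponentials of matrices $JR$ with $R$ symmetric. The corresponding noiseless evolution replaces $\xi$ by $\phi$. All these steps can be fitted into any interval of positive length. ∎

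## Appendix B. Proof of Lemma 4

Put $\alpha=(\varphi+1)/2$ and $\beta=(\varphi-1)/2$. Since $\varphi^2-1=\varphi$,
$$
\alpha>1,\qquad \alpha^{-1}+\beta^{-1}=4. \tag{25}
$$
In orthonormal coordinates, the vectors $(\sqrt\alpha\,z_j,\sqrt\beta\,\bar z_j)$ have Gram matrix $\alpha\Gamma+\beta\overline\Gamma=\varphi\Sigma+i\Omega$. It therefore suffices to construct $\Pi$ in the form
$$
\Pi z=U(\sqrt\alpha\,z,\sqrt\beta\,\bar z)
$$
with a complex-linear contraction $U$.

Bring the imaginary part of the inner product on $\mathcal V$ to its real normal form. This gives a real basis of $\mathcal V$ whose Gram matrix is block diagonal, with blocks $1$ and $I_2+is\mathbf J$, $0<s\le1$. The complex spans of distinct blocks are orthogonal, so $\Pi$ can be defined separately on each span and on their common orthogonal complement.

On the complement take $\Pi=I$, which is allowed because $\alpha>1$. A block with $s=1$ spans a complex line contained in $\mathcal V$, and there we take $\Pi=0$. A block $1$ corresponds to $\mathbb R\subset\mathbb C$. There we take $\Pi z=(z-\bar z)/2$, for which $U$ has norm one by (25).

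For $0<s<1$, choose $r_1,r_2>0$ with $r_1^2+r_2^2=1$ and $r_1^2-r_2^2=s$. The vectors $(r_1,r_2)$ and $(ir_1,-ir_2)$ in $\mathbb C^2$ have the required Gram matrix. Their real span is the kernel of
$$
f(z)=r_2z_1-r_1\bar z_2.
$$
If $\mu_1,\mu_2\ge0$ and $r_2\mu_1+r_1\mu_2=1$, then
$$
\Pi z=\big(\mu_1f(z),\,-\mu_2\overline{f(z)}\big)
$$
satisfies $f(\Pi z)=f(z)$, so it is a projection with this kernel. The two rows of the corresponding $U$ have disjoint supports. Their norms are $\mu_1\sigma_1$ and $\mu_2\sigma_2$, where
$$
\sigma_1^2=r_2^2/\alpha+r_1^2/\beta,\qquad \sigma_2^2=r_1^2/\alpha+r_2^2/\beta.
$$
A suitable choice of $\mu_1,\mu_2$ thus exists provided that $r_2/\sigma_1+r_1/\sigma_2\ge1$. Hölder's inequality gives
$$
(r_2/\sigma_1+r_1/\sigma_2)^2\,(r_2\sigma_1^2+r_1\sigma_2^2)\ge(r_1+r_2)^3,
$$
while (25) gives
$$
r_2\sigma_1^2+r_1\sigma_2^2=(r_1+r_2)\big((r_1-r_2)^2/\alpha+4r_1r_2\big)\le(r_1+r_2)^3.
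$$
The required inequality follows. ∎
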